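# The price of tuning a regularized mean-variance portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much out-of-sample Sharpe ratio an investor loses by choosing the regularization parameter from $T$ observations, compared with its best fixed value. Returns are i.i.d. Gaussian, the number of assets is unrestricted, and the maximum Sharpe ratio is bounded. The trace and source conditions of Koné (2021) hold, and the parameter ranges over $[T^{-\gamma},1]$ with $0<\gamma<1/3$.

Against the best ridge, spectral cut-off or Landweber-Fridman portfolio, every rule loses at least $(2-o(1))\sqrt{\log\log T/T}$ in some market. For the spectral cut-off, an explicit rule attains this bound, constant included. Generalized cross-validation can lose order $T^{(\gamma-1)/2}$ if the source exponent $\nu$ satisfies $\gamma(2+\nu)<1$.

For the cut-off, we also find the share of the benchmark that can be guaranteed when the benchmark is at least $a\sqrt{\log\log T/T}$, with $0<a<2$. It is an explicit negative power of $\log T$. Averaging over parameter values gives a better power than selecting one value exactly when $a<1$.

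**Keywords:** Portfolio selection, regularization, Sharpe ratio, minimax lower bound.

**JEL classification:** C52, C58, G11

## 1 Introduction

An investor who follows Markowitz (1952) and holds risk at a given level earns an expected excess return proportional to the Sharpe ratio of the portfolio. With many assets, estimation error lowers this ratio substantially (Kan and Zhou (2007), Ao, Li, and Zheng (2019)).

Koné (2021) proposes a double regularization. The first level estimates the leverage, and the second estimates the direction of the portfolio by ridge, spectral cut-off or Landweber-Fridman. The second tuning parameter is selected by a generalized cross-validation criterion built from a quadratic loss, while the reported performance is largely in terms of the Sharpe ratio. We ask how close any data-driven rule can come to the Sharpe ratio of the best tuning.

For quadratic loss, tuning is well understood. Li (1987) and Kneip (1994) give conditions under which data-driven rules nearly match the best linear smoother. These guarantees do not carry over to the Sharpe ratio. A very noisy portfolio can have a larger quadratic loss than holding nothing and still have a positive Sharpe ratio.

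Other papers estimate Sharpe ratios directly. Paulsen and Söhl (2020) correct the bias of the in-sample ratio and propose the result as a selection criterion. Meng, Cao, and Wang (2024) estimate the out-of-sample ratio of regularized portfolios consistently. Fan, Weng, and Zhou (2019) and Hong, Li, and Pan (2026) study estimation of the maximum ratio. Da, Nagel, and Xiu (2024) bound the feasible ratio through the posterior mean of expected returns, an idea we use below. To our knowledge, the minimax loss from tuning has not been determined.

We work with Gaussian returns, Koné's two assumptions, a bounded maximum Sharpe ratio and parameters in $[T^{-\gamma},1]$, $\gamma<1/3$. We obtain three results.

1. For each of the three schemes, no rule has a worst-case loss below $(2-o(1))\sqrt{\log\log T/T}$. For the spectral cut-off, a version of the Paulsen-Söhl criterion attains this bound, with unknown covariance and any number of assets.
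2. For the cut-off, Koné's criterion can lose polynomially more, under the condition on $\gamma$ and $\nu$ in Proposition 3.
3. For the cut-off, we find the exact exponent of the attainable share of the benchmark below this threshold. We do so both for rules that select a parameter and for arbitrary portfolios.

Our lower bound uses the multiscale random-sign priors of adaptive testing, where an iterated logarithm and its sharp constant are known (Spokoiny (1996), Ingster and Suslina (2003)). Testing results do not answer our question, because an investor can profit from a signal that cannot be detected. The third result measures that profit. Its change of regime is analogous to the freezing transition in the random energy model of Derrida (1981).

Section 2 describes the economy. Section 3 studies the loss from tuning and Section 4 the attainable share. Section 5 concludes, and the proofs are in Section 6.

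## 2 The economy and the regularized portfolios

### 2.1 The economy

The excess returns $r_1,\dots,r_T$ on $N$ risky assets are independent $\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite. We divide returns by $\sqrt N$ throughout, which leaves Sharpe ratios unchanged. Put
$$\Omega=\Sigma+\mu\mu',\qquad \beta=\Omega^{-1}\mu,\qquad \theta=\mu'\Sigma^{-1}\mu,\qquad SR(\omega)=\frac{\omega'\mu}{\sqrt{\omega'\Sigma\omega}},$$
with $SR(0)=0$. Then $\Sigma^{-1}\mu=(1+\theta)\beta$, $\beta'\Omega\beta=\theta/(1+\theta)$ and $|SR(\omega)|\le\sqrt\theta$.

Fix positive constants $\bar\theta$, $\nu$ and $B$.

**Assumption A:** $\operatorname{tr}\Omega\le1$ and $\theta\le\bar\theta$.

**Assumption B:** $\beta'\Omega^{-\nu}\beta\le B$.

These are the trace and source conditions of Koné (2021), with explicit constants and a bound on $\theta$. Let $\mathcal P$ be the set of all such markets, over all $N$.

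### 2.2 The regularization schemes and the benchmark

Let $R$ be the $T\times N$ matrix of returns, $\hat\mu=R'1_T/T$ and $\hat\Omega=R'R/T$. Write $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ for the eigenvalues and eigenvectors of $\hat\Omega$. The double regularized portfolio is a positive multiple of
$$\hat\omega_\alpha=\sum_{j:\lambda_j>0}\frac{q_\alpha(\lambda_j)}{\lambda_j}(\phi_j'\hat\mu)\,\phi_j .$$
For ridge (TH), spectral cut-off (SC) and Landweber-Fridman (LF), respectively,
$$q_\alpha(\lambda)=\frac{\lambda}{\lambda+\alpha},\qquad q_\alpha(\lambda)=1\{\lambda\ge\alpha\},\qquad q_\alpha(\lambda)=1-(1-c_0\lambda)_+^{1/\alpha},$$
where $c_0\in(0,1/2)$ is fixed. The first level of regularization only sets the positive multiple, so it does not affect $SR$.

Fix $\gamma\in(0,1/3)$ and let $H_T=[T^{-\gamma},1]$. Koné derives the second-level criterion under the condition $\alpha^2\sqrt T\to\infty$, so $\gamma=1/4$ covers that range. For a given scheme, the benchmark in market $P$ is
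$$SR^*(P)=\sup_{\alpha\in H_T}E_P\,SR(\hat\omega_\alpha).$$

A *portfolio rule* is any measurable, possibly randomized, function $\hat\omega$ of the data. A *tuning rule* is a portfolio rule of the form $\hat\omega_{\hat\alpha}$ with $\hat\alpha\in H_T$. We write
$$\ell=\log\log T,$$
and all limits are taken as $T\to\infty$.

## 3 The loss from data-driven selection

### 3.1 A lower bound for every rule

**Proposition 1** *For each of TH, SC and LF,*
$$\inf_{\hat\omega}\ \sup_{P\in\mathcal P}\big[SR^*(P)-E_P\,SR(\hat\omega)\big]\ \ge\ (2-o(1))\sqrt{\ell/T},$$
*where the infimum is over all portfolio rules. This remains true if the rule is given $\Sigma$.*

The proof builds markets in which the benchmark is almost $2\sqrt{\ell/T}$, while every rule earns $o(T^{-1/2})$ on average over these markets. The bound extends to every class containing $\mathcal P$, including classes that drop normality.

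### 3.2 A selection rule that attains the bound

Let $K$ be the number of eigenvalues $\lambda_j\ge T^{-\gamma}$. For $j,k\le K$ define
$$\zeta_j=\sqrt{T/\lambda_j}\;\phi_j'\hat\mu,\qquad S_k=\sum_{j\le k}\zeta_j^2,\qquad \hat k=\arg\max_{1\le k\le K}\frac{(S_k-k)_+}{\sqrt{S_k}}. \tag{1}$$
Ties go to the smallest index. Take $\hat\alpha=\min(\lambda_{\hat k},1)$, or $\hat\alpha=T^{-\gamma}$ if $K=0$. This is essentially the criterion of Paulsen and Söhl (2020), computed from uncentered principal components. It does not use $\nu$, $B$ or $\bar\theta$.

**Proposition 2** *For SC, the tuning rule (1) satisfies*
$$\sup_{P\in\mathcal P}\big[SR^*(P)-E_P\,SR(\hat\omega_{\hat\alpha})\big]\le(2+o(1))\sqrt{\ell/T}.$$

The minimax loss for the cut-off is therefore $(2+o(1))\sqrt{\log\log T/T}$.

The difficulty is that $\hat\Omega$ and $\hat\mu$ are dependent, $N$ may exceed $T$, and no gap between eigenvalues is assumed. We handle all three by computing the conditional law of $\zeta$ given $\hat\Omega$.

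### 3.3 Comparison with generalized cross-validation

Let $M_k$ be the hat matrix of the regression of $1_T$ on the first $k$ components. For SC, the second-level criterion of Koné (2021) is
$$GCVF(k)=\frac{|(I-M_k)1_T|^2}{T(1-k/T)^2}-\frac{\big(1_T'(M_k-I)R\tilde\beta\big)^2}{T^2},$$
where the pilot $\tilde\beta$ is a cut-off estimator of $\beta$.

**Proposition 3** *Suppose also that $\gamma(2+\nu)<1$. For SC, there are markets $P_T\in\mathcal P$ with $SR^*(P_T)\asymp T^{(\gamma-1)/2}$ in which the minimizer of $GCVF$ over $H_T$ has expected Sharpe ratio $o(SR^*(P_T))$. This holds for any tuning of the pilot.*

For $\gamma=1/4$ and $\nu<2$, the worst-case loss of this criterion is thus at least of order $T^{-3/8}$. Rule (1) reduces the loss to $(2+o(1))\sqrt{\ell/T}$, and Proposition 1 shows that this is the limit.

## 4 The attainable share below the threshold

Suppose the benchmark is at least $a\sqrt{\ell/T}$. If $a>2$, Proposition 2 secures a share $1-2/a-o(1)$ of the cut-off benchmark. To study $a<2$, define
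$$F_{\rm all}(a)=\sup_{\hat\omega}\ \inf_{P\in\mathcal P:\ SR^*(P)\ge a\sqrt{\ell/T}}\ \frac{E_P\,SR(\hat\omega)}{SR^*(P)},$$
where the supremum is over portfolio rules. Define $F_{\rm tune}(a)$ in the same way over tuning rules. Put
$$e_{\rm tune}(a)=\Big(1-\frac a2\Big)^2,\qquad e_{\rm all}(a)=\begin{cases}\dfrac12-\dfrac{a^2}4,&0<a\le1,\\[2mm] \Big(1-\dfrac a2\Big)^2,&1\le a<2.\end{cases}$$

**Proposition 4** *Fix $a\in(0,2)$. For SC,*
$$F_{\rm tune}(a)=(\log T)^{-e_{\rm tune}(a)+o(1)},\qquad F_{\rm all}(a)=(\log T)^{-e_{\rm all}(a)+o(1)}.$$
*Nonnegative combinations of cut-off portfolios suffice for the second rate. For TH and LF, both statements hold with $\le$ in place of $=$.*

For the cut-off there are two critical values. Below $a=2$, no rule keeps a fixed share of the benchmark. Below $a=1$, selecting a single parameter has an additional cost, since
$$F_{\rm all}(a)/F_{\rm tune}(a)=(\log T)^{(1-a)^2/2+o(1)}.$$

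The reason is diversification. Suppose $n$ nearly uncorrelated candidate portfolios look equally promising and only one is profitable. Picking one keeps $1/n$ of its Sharpe ratio on average, while holding all of them keeps about $1/\sqrt n$. For $a>1$, the expected profit comes from the rare samples in which the right candidate stands out, and averaging no longer changes the exponent.

## 5 Conclusion

In Gaussian markets satisfying Assumptions A and B, with parameters in $H_T$, tuning the spectral cut-off costs $(2+o(1))\sqrt{\log\log T/T}$ in worst-case Sharpe ratio. A simple criterion pays no more than this. Below that level the attainable share vanishes, and below half of it averaging is strictly better than selection.

The impossibility results cover all three schemes. We have proved matching guarantees only for the cut-off, under normality and for $\gamma<1/3$. The hard markets have small Sharpe ratios, and the results are asymptotic in $\log\log T$, so the constants should not be read as finite-sample approximations.

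## 6 Proofs

Throughout, $T$ is large, $d=T^\gamma$ and $L=\lceil\ell\rceil$. The positive constants $c$ and $C$ depend only on fixed parameters and may change from line to line. We write $|x|$ for the Euclidean norm and $|x|_p$ for the $p$-norm. The vectors $x_I$ and $x_{\le k}$ keep the indicated coordinates of $x$ and set the others to zero.

### 6.1 Proof of Proposition 1 and of the upper bounds in Proposition 4

**The markets.** Fix $a\in(0,2)$ and put $s=a\sqrt\ell$. Let $c_1>0$ be small enough in terms of $\gamma$ and $\nu$. Divide the assets into consecutive blocks $I_1,\dots,I_J$ of sizes $n_i=L^{3+i}$, where $J$ is the largest index with $n_J\le T^{c_1}$. Then $J=(\log T)^{1-o(1)}$. Let $\Sigma$ be diagonal, with entries $n_i^{-4}$ on $I_i$.

Draw one block $i$ uniformly. Give $\delta=\sqrt T\,\Sigma^{-1/2}\mu$ independent fair signs $\pm h_i$ on $I_i$, where $h_i^2=s/\sqrt{n_i}$, and zeros elsewhere.

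Then $T\theta=|\delta|^2=s\sqrt{n_i}$ and $\operatorname{tr}\Omega\le1$. Since $\mu$ is an eigenvector of $\Sigma$,
$$\beta'\Omega^{-\nu}\beta\le\theta\, n_i^{4(1+\nu)}\to0 .$$
So all these markets lie in $\mathcal P$. The statistic $z=\sqrt T\,\Sigma^{-1/2}\hat\mu\sim\mathcal N(\delta,I)$ is sufficient, and
$$\sqrt T\,SR(\omega)=\delta'u,\qquad u=\Sigma^{1/2}\omega/|\Sigma^{1/2}\omega| .$$

Let $\mathcal E$ be the event that $\|\hat\Omega-\Sigma\|_F\le T^{-1/3}$ and $|z|\le T^{c_1}$. Since $E\|\hat\Omega-\Omega\|_F^2\le3/T$, we have $P(\mathcal E^c)\le CT^{-1/3}$.

The distinct eigenvalues of $\Sigma$, and the gaps between them, are at least $T^{-4c_1}/2$. On $\mathcal E$, the matrix $\hat\Omega$ therefore has $n_i$ eigenvalues within $T^{-1/3}$ of $n_i^{-4}$. Let $\hat P_i$ be their spectral projector and $P_i$ the coordinate projector on $I_i$.

For symmetric matrices, $\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F$, where the Lipschitz constant is taken on the union of the two spectra. Hence, on $\mathcal E$ and for small $c_1$,
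$$\|\Sigma^{1/2}\hat\Omega^{-1/2}-I\|+\max_i\|\hat P_i-P_i\|\le T^{-0.3}. \tag{2}$$
Note also that
$$\sqrt T\,\Sigma^{1/2}\hat\omega_\alpha=\Sigma^{1/2}\hat\Omega^{-1/2}x_\alpha,\qquad x_\alpha=q_\alpha(\hat\Omega)\,\hat\Omega^{-1/2}\Sigma^{1/2}z . \tag{3}$$

**The benchmark.** If block $i$ was drawn, take $\alpha=n_i^{-4}L^{-2}\in H_T$. The function $q_\alpha$ is $(1/\alpha)$-Lipschitz for TH and LF. For SC it is constant on each cluster of eigenvalues. Thus on $\mathcal E$,
$$\sqrt T\,\Sigma^{1/2}\hat\omega_\alpha=q_\alpha(\Sigma)z+O(T^{-1/4}).$$

For all three schemes, $q_\alpha$ is $1-o(1)$ on block $i$ and at most $L^{2-4m}$ on block $i+m$, $m\ge1$. The earlier blocks have total size $o(n_i)$. So $|q_\alpha(\Sigma)z|^2=(1+o_P(1))n_i$. Also $\delta'z\sim\mathcal N(|\delta|^2,|\delta|^2)$ with $|\delta|\to\infty$. It follows that $\sqrt T\,SR(\hat\omega_\alpha)=(1+o_P(1))s$.

On $\mathcal E$, this quantity can be negative only if $\delta'z<1$. Its negative part therefore has mean at most $|\delta|(CT^{-1/3}+e^{-|\delta|^2/8})=o(1)$. Uniformly over our markets,
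$$\sqrt T\,SR^*\ge(1-o(1))\,a\sqrt\ell . \tag{4}$$

**Arbitrary rules.** Expectations now include the draw of the market. Let
$$\Lambda_i=\prod_{j\in I_i}e^{-h_i^2/2}\cosh(h_iz_j),\qquad \pi_i=\Lambda_i\Big/\sum_{i'}\Lambda_{i'} .$$
The posterior mean $m$ of $\delta$ has coordinates $\pi_ih_i\tanh(h_iz_j)$ on $I_i$. Hence $|m_{I_i}|\le s\pi_i|z_{I_i}|/\sqrt{n_i}$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which $n_i/2\le|z_{I_i}|^2\le2n_i$ for all $i$. Its complement has probability at most $CT^{-1/3}+2Je^{-cL^4}$, and $E|m|^2\le2s^2J$. By Cauchy-Schwarz, the complement contributes $o((\log T)^{-2})$ to $E|m|$. Every portfolio rule thus satisfies
$$\sqrt T\,E\,SR(\hat\omega)=E\,m'u\le2s\,E|\pi|_2+o((\log T)^{-2}). \tag{5}$$

**Tuning rules.** On $\mathcal E'$, (2) gives $|\hat P_i\hat\Omega^{-1/2}\Sigma^{1/2}z|\asymp\sqrt{n_i}$.

- For TH and LF, $q_\alpha(\lambda)\asymp\min(1,\lambda/\alpha)$. So $|\hat P_ix_\alpha|\asymp\min(n_i^{1/2},n_i^{-7/2}/\alpha)$.
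- For SC, $x_\alpha$ contains some initial blocks in full, part of the next block, and nothing else.

The sizes $n_i$ grow geometrically, so in both cases $\sum_i|\hat P_ix_\alpha|\le C|x_\alpha|$ for every $\alpha\in H_T$. By (2) and (3), $\sum_i|u_{I_i}|\le C$. Every tuning rule thus satisfies
$$\sqrt T\,E\,SR(\hat\omega_{\hat\alpha})\le Cs\,E|\pi|_\infty+o((\log T)^{-2}). \tag{6}$$

**The posterior weights.** Let $E_0$ denote expectation under $\delta=0$, and fix $p>1$. For standard normal $\xi$, a Taylor expansion gives
$$\log E\big(e^{-h^2/2}\cosh h\xi\big)^p=p(p-1)h^4/4+O(h^6).$$
Since $\max_ih_i\to0$ and $n_ih_i^4=a^2\ell$, we get $E_0\Lambda_i^p=(\log T)^{p(p-1)a^2/4+o(1)}$.

The mixture has likelihood ratio $J^{-1}\sum_i\Lambda_i$ with respect to $\delta=0$. By Jensen's inequality,
$$E|\pi|_p=\frac{E_0|\Lambda|_p}{J}\le\frac1J\Big(\sum_iE_0\Lambda_i^p\Big)^{1/p}=(\log T)^{\frac1p-1+\frac{(p-1)a^2}{4}+o(1)} .$$
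In (6), use $|\pi|_\infty\le|\pi|_p$ with $p=2/a$. In (5), use $|\pi|_2\le|\pi|_p$ with $p=\min(2,2/a)$. The resulting bounds are $(\log T)^{-e_{\rm tune}(a)+o(1)}$ and $(\log T)^{-e_{\rm all}(a)+o(1)}$.

Both tend to zero. Combining them with (4) and letting $a\uparrow2$ proves Proposition 1.

For Proposition 4, run the construction with $a'\in(a,2)$. By (4), all its markets have $SR^*\ge a\sqrt{\ell/T}$. Letting $a'\downarrow a$ gives the upper bounds for all three schemes. ∎

### 6.2 Proof of Proposition 2

We first treat a Gaussian sequence model and then reduce the portfolio problem to it.

Let $z=\delta+\xi$ with $\xi\sim\mathcal N(0,I_K)$ and $|\delta|^2+K\le T$. Define $S_k$ and $\hat k$ as in (1), with $z$ in place of $\zeta$. Put $D_k=|\delta_{\le k}|^2$, $v_k=D_k+k$ and
$$t_k=\frac{\delta'z_{\le k}}{\sqrt{S_k}},\qquad \hat t_k=\frac{(S_k-k)_+}{\sqrt{S_k}},\qquad \tau_k=\frac{D_k}{\sqrt{v_k}},\qquad \Delta_k=|t_k-\tau_k|+|\hat t_k-\tau_k| .$$
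Let $k^*$ maximize $\tau_k$, and write $\tau^*=\tau_{k^*}$.

**Lemma 1** *Uniformly in such $K$ and $\delta$,*
$$\max_kE\Delta_k^2\le C,\qquad E\max_k\Delta_k^2\le C\ell,\qquad E\,t_{\hat k}\ge\tau^*-(2+o(1))\sqrt\ell .$$

*Proof.* Let $A_k=\delta'\xi_{\le k}$ and $Z_k=A_k+|\xi_{\le k}|^2-k$. Put $Y_k=\max(|A_k|,|Z_k|)$. Then
$$S_k=v_k+A_k+Z_k,\qquad t_k=\frac{D_k+A_k}{\sqrt{S_k}},\qquad \hat t_k-t_k\le\frac{Y_k}{\sqrt{S_k}} .$$

Suppose that $Y_k\le u\sqrt{v_k}+u^2/2$ for some $u\ge0$, and let $0<\eta\le1/10$. We claim that
$$\Delta_k\le Cu,\qquad\text{and}\qquad \hat t_k-t_k\le(1+C\eta)u\quad\text{if }u\le\eta\sqrt{v_k}. \tag{7}$$
If $u\le\sqrt{v_k}/10$, then $|S_k-v_k|\le3u\sqrt{v_k}$. Both claims then follow from the identities above and the fact that $y\mapsto(y-k/y)_+$ is 2-Lipschitz on $(0,\infty)$. If $u>\sqrt{v_k}/10$, then $|t_k|$, $\tau_k$ and $\hat t_k$ are each at most $Cu$. This proves (7).

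For $0<\lambda<1/2$, the $j$th increment of each of the martingales $\pm A_k$, $\pm Z_k$ has log moment generating function at most $\lambda^2(\delta_j^2+1)/(1-2\lambda)$. Doob's inequality and the Chernoff bound give
$$P\Big(\max_{k:v_k\le v}Y_k>2\sqrt{vx}+2x\Big)\le4e^{-x}. \tag{8}$$
Taking $v=v_k$ and $u=2\sqrt x$ proves the first assertion.

Next apply (8) with $v=(1+\eta)^m$ and $x=(1+\eta)\log m+y$, and sum over $m\ge1$. Let $m_k$ be the smallest $m\ge1$ with $v_k\le(1+\eta)^m$. We obtain a random variable $X\ge0$ with $P(X>y)\le C_\eta e^{-y}$ such that (7) applies to every $k$, with
$$u_k^2=4(1+\eta)\big[(1+\eta)\log m_k+X\big].$$
Since $m_k\le C_\eta\log(ev_k)$ and $v_k\le T$,
$$u_k\le2(1+\eta)\sqrt\ell+C_\eta\sqrt{1+X}.$$
This proves the second assertion.

If $u_k>\eta\sqrt{v_k}$, then $v_k\le C_\eta(1+X)$, and hence $u_k\le C_\eta\sqrt{1+X}$. The two parts of (7) therefore give
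$$E\max_k(\hat t_k-t_k)\le2(1+C\eta)\sqrt\ell+C_\eta .$$
Finally, $t_{\hat k}\ge\hat t_{k^*}-\max_k(\hat t_k-t_k)$ and $E\hat t_{k^*}\ge\tau^*-C$. Let $\eta\downarrow0$. ∎

Return to a market in $\mathcal P$. Let $W$ be the $N\times K$ matrix with columns $\phi_j/\sqrt{\lambda_j}$, with signs determined by $\hat\Omega$. Then $\zeta=\sqrt T\,W'\hat\mu$, and the cut-off portfolio with $k$ components is a positive multiple of $W\zeta_{\le k}$. Define
$$\delta=\sqrt T\,W'\hat\Omega\beta .$$
Given the market, $K$, $W$ and $\delta$ are functions of $\hat\Omega$.

**Lemma 2** *There are $\kappa,c>0$, with $\gamma(3+3\kappa)<1$, such that every $P\in\mathcal P$ has an event $\mathcal G$, determined by $\hat\Omega$, with $P(\mathcal G^c)\le Ce^{-d/2}$. On $\mathcal G$ we have $\operatorname{tr}\hat\Omega<2$, so that $K\le2d$, and the following hold if $K\ge1$.*

*(a) If $|\delta|>d^{1+\kappa}$, then with conditional probability at least $1-e^{-d/2}$ we have $|\zeta|>d$ and*
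$$\sqrt T\,SR(W\zeta_{\le\hat k})\ge\sqrt T\max_xSR(Wx)-T^{-c}.$$

*(b) If $|\delta|\le d^{1+\kappa}$, then for every $x\ne0$,*
$$\Big|\sqrt T\,SR(Wx)-\frac{\delta'x}{|x|}\Big|\le T^{-c}.$$
*Moreover, for $z\sim\mathcal N(\delta,I_K)$ and every measurable $f$ with $|f|\le|\delta|$,*
$$\big|E[f(\zeta)\mid\hat\Omega]-Ef(z)\big|\le T^{-c}\big(1+\operatorname{sd}f(z)\big).$$

*Proof.* Since $\|\Omega\|\le1$, we may assume $\nu\le1$. Choose $\kappa\in(0,\nu)$ with $\gamma(3+3\kappa)<1$. Put $\Omega_0=\Omega+I/d$.

*Step 1: concentration.* We use the following consequence of Koltchinskii and Lounici (2017). Take $T$ i.i.d. centered Gaussian vectors whose covariance has norm at most 1 and trace at most $d$, where $1\le d\le T$. With probability at least $1-e^{-d}$, their sample second moment is within $C\sqrt{d/T}$ of the covariance in operator norm.

This applies to $\Omega_0^{-1/2}(r_t-\mu)$. Combine it with $|\Omega_0^{-1/2}\mu|\le1$ and Gaussian concentration for norms. Outside an event of probability $Ce^{-d}$, we get
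$$\|\Omega_0^{-1/2}(\hat\Omega-\Omega)\Omega_0^{-1/2}\|\le\varepsilon:=C\sqrt{d/T},\qquad \operatorname{tr}\hat\Omega<2, \tag{9}$$
$$\sqrt T\,|\Omega_0^{-1/2}(\hat\mu-\mu)|\le C\sqrt d . \tag{10}$$
Let $\mathcal G$ be the event that (9) holds and that (10) has conditional probability at least $1-e^{-d/2}$ given $\hat\Omega$. Markov's inequality bounds $P(\mathcal G^c)$ as stated. We work on $\mathcal G$ from now on.

*Step 2: Sharpe ratios on the retained span.* By (9), $\Omega_0\preceq2(\hat\Omega+I/d)$. Hence $\|\Omega_0^{1/2}W\|\le2$, and $\Gamma=W'\Omega W$ satisfies $\|\Gamma-I\|\le4\varepsilon$.

Write $\beta=W\delta/\sqrt T+\beta_\perp$, where $\beta_\perp$ is the projection of $\beta$ on the eigenspaces of $\hat\Omega$ with eigenvalues below $1/d$. Operator monotonicity of $y\mapsto y^\nu$ and Assumption B give $\beta'(\hat\Omega+I/d)^{-\nu}\beta\le2B$. Therefore
$$\beta_\perp'(\hat\Omega+\Omega_0)\beta_\perp\le Cd^{-1-\nu},\qquad \theta\le C\big(|\delta|^2/T+d^{-1-\nu}\big). \tag{11}$$
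Also $|\delta|^2\le T\beta'\hat\Omega\beta\le CT$.

Because $W'\hat\Omega\beta_\perp=0$,
$$\sqrt T\,W'\mu=\Gamma\delta+\sqrt T\,W'(\Omega-\hat\Omega)\beta_\perp .$$
By (9) and (11), this equals $\Gamma\bar\delta$ for a vector $\bar\delta$ with $|\bar\delta-\delta|\le Cd^{-\nu/2}$. Consequently
$$\sqrt T\,SR(Wx)=\frac{g(x)}{\sqrt{1-g(x)^2/T}},\qquad g(x)=\frac{\bar\delta'\Gamma x}{\sqrt{x'\Gamma x}} . \tag{12}$$
Here $g^2/T\le\theta/(1+\theta)$. On that range, the map $g\mapsto g/\sqrt{1-g^2/T}$ has derivative between $1$ and $(1+\theta)^{3/2}$.

When (10) holds, these bounds also place $\zeta$ in the ball
$$\mathcal B=\{x:|x-\delta|\le C_1\sqrt d\},$$
where $C_1$ is a large constant.

*Step 3: part (a).* If $\zeta\in\mathcal B$, then $|\zeta|>d$. The definition of $\hat k$ gives $\sqrt{S_{\hat k}}\ge\sqrt{S_K}-K/\sqrt{S_K}$, so $S_K-S_{\hat k}\le2K$. Thus $|\zeta_{\le\hat k}-\bar\delta|\le C\sqrt d$.

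In the inner product defined by $\Gamma$, the angle between these two vectors is at most $C\sqrt d/|\delta|$. Hence
$$g(\zeta_{\le\hat k})\ge\max_xg(x)-Cd/|\delta| .$$
Since $d/|\delta|<d^{-\kappa}$, (12) proves (a).

*Step 4: part (b).* By (11) and the choice of $\kappa$, both $\varepsilon d^{1+\kappa}$ and $\theta d^{1+\kappa}$ are at most $T^{-c}$. The first claim follows from (12).

For the second claim, start from the law with the same $\Sigma$ and zero mean. Under that law, $R$ is invariant under left rotations. So we can write $R=UR_0$, where $U$ is Haar orthogonal and independent of $\hat\Omega$, and the nonzero rows of $R_0$ are $\sqrt{T\lambda_j}\,\phi_j'$. The vector $y=U'1_T$ is uniform on the sphere of radius $\sqrt T$, and its first $K$ coordinates are $\zeta$.

Restoring the mean multiplies the density by a constant times
$$\exp(1_T'R\Sigma^{-1}\mu)=\exp\big((1+\theta)\,y'R_0\beta\big).$$
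Integrate out the last $T-K$ coordinates of $y$. Given $\hat\Omega$, the density of $\zeta$ on $\{|x|^2<T\}$ is proportional to
$$e^{(1+\theta)\delta'x}\,\Big(1-\frac{|x|^2}T\Big)^{(T-K-2)/2}\,\Phi\big(b_0(T-|x|^2)\big),$$
where
$$b_0=(1+\theta)^2\,T\beta_\perp'\hat\Omega\beta_\perp\le CTd^{-1-\nu},\qquad \Phi(w)=\sum_{j\ge0}\frac{w^j}{4^j\,j!\,((T-K)/2)_j}.$$
Here $(\cdot)_j$ is the rising factorial. Comparing coefficients gives $0\le\Phi'/\Phi\le1/(2(T-K))$ on $[0,\infty)$.

Let $H$ be the logarithm of the ratio of this density to that of $\mathcal N(\delta,I_K)$. Then
$$\nabla H(x)=\theta\delta+\frac{K+2-|x|^2}{T-|x|^2}\,x-2b_0\,\frac{\Phi'}{\Phi}\,x .$$
On $\mathcal B$,
$$|\nabla H|\le Cd^{1+\kappa}\big(\theta+d^{2+2\kappa}/T+d^{-1-\nu}\big)\le\eta:=T^{-c}.$$

Extend $H$ from $\mathcal B$ to an $\eta$-Lipschitz function $\tilde H$ on $\mathbb R^K$. Let $Q$ be the law of $z$ tilted by $e^{\tilde H}$. Gaussian concentration gives $Ee^{2(\tilde H-E\tilde H)}\le e^{2\eta^2}$. By Jensen's inequality, the $\chi^2$ divergence of $Q$ from the law of $z$ is then at most $e^{2\eta^2}-1$. Cauchy-Schwarz yields
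$$|E_Qf-Ef(z)|\le C\eta\operatorname{sd}f(z),\qquad Q(\mathcal B^c)\le Ce^{-d}.$$

The law $Q$ and the conditional law of $\zeta$ coincide once each is conditioned on $\mathcal B$. Their expectations of $f$ therefore differ by at most $C|\delta|e^{-d/2}$. This proves (b). ∎

**End of the proof of Proposition 2.** Let
$$V=\max_{0\le k\le K}\sqrt T\,E\big[SR(W\zeta_{\le k})\mid\hat\Omega\big].$$
For fixed $\alpha$, the number of retained components is a function of $\hat\Omega$. Hence $\sqrt T\,SR^*\le EV$.

The event $\mathcal G^c$ is negligible because $|SR|\le\sqrt{\bar\theta}$. If $K=0$, every cut-off portfolio is zero. On $\mathcal G$ we have $\lambda_2<1$, so $\alpha=\min(\lambda_k,1)$ retains exactly $k$ components.

In case (a) of Lemma 2, the conditional mean of $\sqrt T\,SR(\hat\omega_{\hat\alpha})$ is at least $V-o(1)$.

In case (b), Lemma 1 applies. It gives $\operatorname{sd}t_k\le C$. It also gives $\operatorname{sd}t_{\hat k}\le C\sqrt\ell$, because $|t_{\hat k}-\tau^*|\le3\max_k\Delta_k$. Applying Lemma 2(b) to $t_k$ and to $t_{\hat k}$, we obtain
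$$V\le\tau^*+C,\qquad \sqrt T\,E[SR(\hat\omega_{\hat\alpha})\mid\hat\Omega]\ge\tau^*-(2+o(1))\sqrt\ell . \tag{13}$$
Taking expectations completes the proof. ∎

### 6.3 Proof of Proposition 3

Take $N=\lfloor d/5\rfloor$ and let $\Sigma$ be diagonal, with
$$\sigma_j^2=(4-2j/N)/d,\qquad \mu_j=\sigma_j/\sqrt{2T}.$$
Then $\theta=N/(2T)$, $\operatorname{tr}\Omega\le1$ and $\beta'\Omega^{-\nu}\beta\le d^{2+\nu}/T\to0$. So this market is in $\mathcal P$ for large $T$.

By (9), $\|\hat\Omega-\Sigma\|=O_P(d^{-1}\sqrt{N/T})$. Thus $K=N$ with probability tending to one, and $\|\Sigma^{1/2}\hat\Omega^{-1/2}-I\|=o_P(1)$.

Consecutive eigenvalues of $\Sigma$ differ by $2/(Nd)$. By the Davis-Kahan theorem, the projectors on the first $k$ eigenvectors of $\hat\Omega$ and of $\Sigma$ differ in norm by $O_P(N^{3/2}/\sqrt T)=o_P(1)$, uniformly in $k$.

Let $z=\sqrt T\,\Sigma^{-1/2}\hat\mu$. Its coordinates are independent $\mathcal N(1/\sqrt2,1)$. Uniformly in $k$,
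$$S_k=|z_{\le k}|^2+o_P(N)=\tfrac32k+o_P(N).$$
The first term of $GCVF(k)$ is $(1-S_k/T)/(1-k/T)^2$. The second is at most $(S_N/T)^2$ in absolute value, whatever the pilot. Hence, uniformly in $k$,
$$T\,(GCVF(k)-1)=2k-S_k+O_P(N^2/T)=k/2+o_P(N).$$

The minimizer $\tilde k$ is therefore $o_P(N)$, and its portfolio satisfies
$$\sqrt T\,|SR|\le\sqrt{\tilde k/2}+o_P(\sqrt N)=o_P(\sqrt N).$$
In contrast, the portfolio with $\alpha=1/d$ satisfies
$$\sqrt T\,SR=\frac{N/2}{\sqrt{3N/2}}+o_P(\sqrt N)=(1+o_P(1))\sqrt{N/6}.$$
Since $\sqrt T\,|SR|\le\sqrt{N/2}$ always, both statements hold in expectation. ∎

### 6.4 Proof of the lower bounds in Proposition 4

We construct the rules in the sequence model of Lemma 1, with $K\le2d$. The *value* of a rule $x=x(z)$ is $E[\delta'x/|x|]$.

**The rules.** If $|z|>d$, use $z_{\le\hat k}$. Otherwise use one of the following, each with probability $1/3$.

1. Use $z_{\le\hat k}$.
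2. Use $z_{\le k}$, with $k$ uniform on $\{1,\dots,\min(K,L^4)\}$.
3. Use the screening rule below.

For the screening rule, draw $n$ uniformly from $\{L^4,\dots,L^5\}$. Put $k_{-1}=0$ and $k_i=\min(nL^i,K)$ for $i\ge0$. Keep the indices with $k_i\ge\max(2k_{i-1},L^4)$. There are at most $\log T$ of them. For these indices, let $I_i=(k_{i-1},k_i]$ and $n_i=|I_i|\ge k_i/2$, and define
$$X_i=\frac{|z_{I_i}|^2-n_i}{\sqrt{n_i}},\qquad \mathcal A=\{i:X_i\ge b\sqrt\ell\}.$$
If $\mathcal A$ is empty, use $z_{\le1}$. Otherwise there are two versions.

- *Selection:* take $b=2$ and use $z_{\le k_i}$, with $i$ uniform on $\mathcal A$.
- *Averaging:* take $b=\min(2a,2)$ and use $\sum_{i\in\mathcal A}z_{\le k_i}/\sqrt{k_i}$.

Let $e$ stand for $e_{\rm tune}$ in the first version and $e_{\rm all}$ in the second. We show that, uniformly in $K$ and $\delta$,
$$\text{value}\ge0,\qquad\text{and}\qquad \text{value}\ge(\log T)^{-e(a)-o(1)}\,\tau^*\quad\text{if }\tau^*\ge a\sqrt\ell . \tag{14}$$

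**Nonnegativity.** Let $\mathcal F$ be generated by $|z_1|,\dots,|z_K|$ and the randomization. Every rule above has $x_j=w_jz_j$, with $\mathcal F$-measurable weights $w_j\ge0$. Moreover
$$E[\delta_jz_j\mid\mathcal F]=\delta_jz_j\tanh(\delta_jz_j)\ge0 .$$
This proves the first part of (14). It also allows us to discard any coordinates in the numerator, and any event in $\mathcal F$, when bounding the value from below.

**Two easy cases.** If $\tau^*\ge5\sqrt\ell$, option 1 and Lemma 1 give a value of at least $\tau^*/6$.

Assume from now on that $a\sqrt\ell\le\tau^*<5\sqrt\ell$. From $\tau_k\le\tau^*$ we get
$$D_k\le\tau^*\sqrt k+\tau^{*2}\quad\text{for all }k,\qquad D_{k^*}\ge\tau^*\sqrt{k^*}. \tag{15}$$
In particular $|\delta|^2\le d$ and $P(|z|>d)\le e^{-d}$, so the event $|z|>d$ can be ignored. If $k^*\le L^4$, option 2 gives a value of at least $cL^{-4}\tau^*$, which is enough.

**The remaining case.** Choose $i^*\ge0$ with $L^{4+i^*}\le k^*<L^{5+i^*}$. With probability at least $L^{-5}/3=(\log T)^{-o(1)}$, the rule screens with $n=\lceil k^*/L^{i^*}\rceil$. Condition on this choice. Then
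$$k^*\le k_{i^*}\le(1+L^{-4})k^*,\qquad k_{i^*-1}\le2k^*/L ,$$
so the index $i^*$ is kept.

Put $s_i=EX_i=|\delta_{I_i}|^2/\sqrt{n_i}$. By (15), $s_i\le C\sqrt\ell$ for all kept $i$, and $s_{i^*}\ge(a-o(1))\sqrt\ell$.

Since $n_i\ge L^4/2$, the noncentral chi-square formula gives
$$\log Ee^{\lambda(X_i-s_i)}=(1+o(1))\lambda^2\qquad\text{for }\lambda=O(\sqrt\ell),$$
uniformly in $i$ and $\delta$. By the Gärtner-Ellis theorem, applied along any sequence of blocks and signals, for each fixed $y>0$,
$$P(X_i-s_i\ge y\sqrt\ell)=(\log T)^{-y^2/4+o(1)} \tag{16}$$
with the same uniformity.

Call block $i$ *useful* if $s_i\ge1$. Block $i^*$ is useful. Since $b>a$, (16) gives
$$P(i^*\in\mathcal A)\ge(\log T)^{-(b-a)^2/4-o(1)} .$$
By (16) and Markov's inequality, with probability at least $1/2$ the set $\mathcal A$ contains at most
$$M=(\log T)^{1-b^2/4+o(1)}$$
blocks that are not useful. These two events concern disjoint blocks, so they are independent.

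Let $G_i=E[\delta'z_{I_i}\mid\mathcal F]$. Jensen's inequality gives
$$Ee^{-G_i}\le Ee^{-\delta'z_{I_i}}=e^{-|\delta_{I_i}|^2/2}.$$
Hence a useful block has $G_i\ge\sqrt{n_i}/4$, except with probability $e^{-\sqrt{n_i}/4}$. By (15), we also have $S_{k_i}\le2k_i$, except with probability $e^{-ck_i}$. These bounds hold simultaneously for all the relevant $i$ outside an $\mathcal F$-event of probability $2e^{-cL^2}\log T$. This is smaller than any negative power of $\log T$.

On the intersection of the favorable events, let $h\ge1$ be the number of useful blocks in $\mathcal A$.

For selection, each useful block has conditional value at least $G_i/\sqrt{2k_i}\ge1/8$. A useful block is picked with probability at least $h/(h+M)\ge1/(1+M)$. With $b=2$, the value is at least $(\log T)^{-(2-a)^2/4-o(1)}$.

For averaging,
$$|x|^2\le2\sum_{i,i'\in\mathcal A}2^{-|i-i'|/2}\le12\,|\mathcal A| .$$
The conditional value is therefore at least $ch/\sqrt{h+M}\ge c/\sqrt{1+M}$. The resulting exponent is
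$$\frac{(b-a)^2}4+\frac12\Big(1-\frac{b^2}4\Big),$$
which equals $e_{\rm all}(a)$ at $b=\min(2a,2)$. Since $\tau^*<5\sqrt\ell=(\log T)^{o(1)}$, this proves (14).

**Back to portfolios.** Fix $0<a'<a''<a$. Apply the rule built for $a'$ to $\zeta$, and hold $Wx(\zeta)$. The averaging version is a nonnegative combination of cut-off portfolios. The selection version is implemented as the tuning rule $\hat\alpha=\min(\lambda_k,1)$, which gives this direction on $\mathcal G$.

Let $f(z)$ be $\delta'x/|x|$, averaged over the randomization. Each summand of $x$ has norm at most $|x|$, so $|f|\le(\log T)\max_k|t_k|$. Lemma 1 gives
$$\operatorname{sd}f(z)\le C(\log T)(\tau^*+\sqrt\ell).$$
In case (b) of Lemma 2, passing from the sequence model to the portfolio therefore changes the value by at most $T^{-c}(1+\tau^*)$. By (13), $V>a''\sqrt\ell$ implies $\tau^*\ge a'\sqrt\ell$. Together with (14), this yields
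$$\sqrt T\,E[SR(\hat\omega)\mid\hat\Omega]\ \ge\ (\log T)^{-e(a')-o(1)}\,\big(V-a''\sqrt\ell\big)_+-T^{-c}.$$
The same inequality holds in case (a), where the rule uses $\hat k$ except with conditional probability $e^{-d/2}$. It is trivial if $K=0$.

Take expectations, and recall that $\mathcal G^c$ is negligible and $EV\ge\sqrt T\,SR^*$. For every $P\in\mathcal P$ with $\sqrt T\,SR^*\ge a\sqrt\ell$,
$$\frac{E_P\,SR(\hat\omega)}{SR^*(P)}\ \ge\ \Big(1-\frac{a''}a\Big)(\log T)^{-e(a')-o(1)} .$$
Letting $a'\uparrow a$ gives the lower bounds. With Section 6.1, this proves Proposition 4. ∎
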